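\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\calerr}{calerr}

\title{A Short Proof of an Explicit Bound for\\ Sequential Calibration Below $T^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster of binary outcomes is \emph{calibrated} if, for each $p$, about a fraction $p$ of the events to which it gives probability $p$ occur. Dai and Fishelson \cite{dai} proved that the expected cumulative $\ell_1$-calibration error over $T$ rounds can be kept to $O(T^{0.662942288})$. Their proof combines a recursive strategy for a sign-preservation game, a multiscale reduction, and a computer check of the parameters. We give a short proof of the slightly stronger bound $27\,T^{0.66}$. Our strategy for the game compares two explicit products of counts, and its analysis is one induction resting on one elementary inequality. The strategy tolerates repeated requests, which lets the reduction work with one counter per prediction value. All constants can be checked by hand.
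\end{abstract}

\section{Introduction}

Calibration asks that probability forecasts can be taken at face value \cite{dawid}. If we collect the days on which a forecaster put the chance of snow at one in five, then about a fifth of them should have been snowy.

In \emph{sequential calibration}, this has to be achieved with no assumption on the outcomes. In each of $T$ rounds, a \emph{forecaster} announces $p_t\in[0,1]$ while an \emph{adversary}, who has seen the earlier rounds but not $p_t$, picks $y_t\in\{0,1\}$. The forecaster pays the \emph{cumulative $\ell_1$-calibration error}
\[
  \calerr(T):=\sum_{p}\Bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\Bigr|.
\]

Foster and Vohra \cite{foster} showed that expected error $O(T^{2/3})$ is achievable. Dagan et al.\ \cite{dagan} lowered the exponent by an unspecified constant, and Dai and Fishelson \cite{dai} obtained the first explicit exponent below $2/3$, namely $0.662942288$. These proofs and their later improvements are long. We ask how little is needed to prove such a bound.

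\subsection{Our contributions}

We prove the following theorem, which implies the main theorem of \cite{dai}. Beyond calculus and elementary probability, the proof uses only the minimax theorem for finite games.

\begin{theorem}[Main result]\label{thm:main}
For each $T\ge1$, some randomized forecaster guarantees
\[
  \mathbb E[\calerr(T)]\le 27\,T^{0.66}
\]
against every adversary.
\end{theorem}

\paragraph{Related work and approach.}
The outline of our proof is the established one. Following Hart \cite{hart}, we use the minimax theorem to let the forecaster see the conditional mean of each outcome. Following Dagan et al.\ \cite{dagan}, the forecaster cancels old bias when it can. Otherwise it chooses the direction of new bias by playing a version of the sign-preservation game of Qiao and Valiant \cite{qiao}. Halving the board recursively, and spending erased signs to favor one sign type, are also ideas of \cite{dagan}. From Dai and Fishelson \cite{dai} we take endpoint predictions, a single threshold at each finer scale, and the final balance between bias and variance. The minimax step makes our forecaster inefficient; for efficient ones see Zhang \cite{zhang} and Noarov \cite{noarov}.

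Smaller exponents than ours are known. Chen \cite{chen} reaches $0.65574$ and Zou \cite{zou} reaches $0.6379$, both with computer-assisted inequalities. Noarov \cite{noarov} reaches $0.60791$ by characterizing the optimal exponent through a weighted game and then through an entropy formula. The last two papers contain the ideas closest to ours. Noarov replaces a sign by a pair of reciprocal weights and combines weights across scales. Zou studies strategies with concave budgets that start afresh at each change of half. Zou's reduction also feeds every placement to the game, allows ties, and examines the last excursion of each counter. We claim none of these ideas. Our contribution is the closed formula \eqref{eq:weights} for the weights, which we have not seen elsewhere, and the short complete proof that it permits.

\paragraph{A labeling strategy in closed form.}
The strategy of \cite{dai} consists of two mutually recursive routines with epochs, phases and shifted biases. Ours computes two numbers for each request and plays the sign of the larger. It has no parameters.

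\paragraph{A shorter passage to calibration.}
The reductions of \cite{dagan,dai,chen} run several games at each scale and rewind their transcripts to limit the number of moves. Our game bound allows repeated requests to a cell. We can therefore use one request sequence for all scales and never rewind it.

\paragraph{Explicit parameters.}
The argument of \cite{dai} needs a numerically optimized solution to a system of inequalities, certified in interval arithmetic. Here that role is played by the two facts $1.09^8<2$ and $109/9<e^{5/2}$.

\section{Preliminaries}

\subsection{Sequential calibration}

Our forecaster predicts from a finite grid $\mathcal P\subset[0,1]$ fixed in advance. Write $H_t=((p_s,y_s))_{s<t}$ for the history before round $t$. A pure strategy maps histories to $\mathcal P$ for the forecaster, and to $\{0,1\}$ for the adversary. Each player has finitely many pure strategies, and a randomized strategy is a distribution over them. A randomized adversary determines the \emph{conditional mean} $e_t:=\Pr(y_t=1\mid H_t)$ as a function of $H_t$. We set $e_t=0$ on histories that this adversary cannot produce.

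\subsection{Sign preservation with repeated requests}

The \emph{cells of depth $k\ge0$} are the $2^k$ intervals $[j2^{-k},(j+1)2^{-k})$ with $0\le j<2^k$, where we add the point $1$ to the last one. Let $x_1,\dots,x_m\in[0,1]$ be any sequence, whose terms we call \emph{requests}. Write $I_k(i)$ for the cell of depth $k$ that contains $x_i$.

A \emph{labeling strategy at depth $k$} gives request $i$ a sign, plus or minus, that depends only on $x_1,\dots,x_i$. A plus is erased by any later request in a cell to its left, and a minus by any later request in a cell to its right. Accordingly, put
\begin{align*}
  S_k^+&:=\{i\le m:\ \text{no $u\in(i,m]$ has $I_k(u)$ strictly left of $I_k(i)$}\},\\
  S_k^-&:=\{i\le m:\ \text{no $u\in(i,m]$ has $I_k(u)$ strictly right of $I_k(i)$}\}.
\end{align*}
The sign $\sigma$ of request $i$ \emph{survives} if $i\in S_k^\sigma$. In contrast to the games of \cite{qiao,dagan}, a cell may hold many signs at once.

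The \emph{run length} $r_k(i)$ is the largest $r\le i$ such that $x_{i-r+1},\dots,x_i$ all lie in $I_k(i)$. In particular, $r_0(i)=i$.

\section{Overview of Theorem \ref{thm:main}}

Section~\ref{sec:labeling} bounds the number of surviving signs. Section~\ref{sec:reduction} turns this bound into a forecaster with one free parameter, and Section~\ref{sec:parameters} chooses the parameter.

\subsection{Overview of Section \ref{sec:labeling}}

We give each request a plus weight and a minus weight, with two properties. First, their product is $i/r_k(i)$, so one of them is large when the run is short compared with $i$. Second, the sixth roots of the plus weights have sum at most $2^{k/48}m$ over $S_k^+$, and likewise for the minus weights over $S_k^-$. If we always play the sign of larger weight, then each survivor with a short run uses up much of this budget, so there are few of them.

The second property is proved by induction on $k$. Suppose that $z$ requests to the right half of $[0,1]$ precede the last request to the left half. None of them belongs to $S_k^+$, so their share of the budget is free. Half of it pays for raising the weights on the left. The other half pays for raising the weights in the final run on the right.

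\subsection{Overview of Section \ref{sec:reduction}}

Rounding $e_t$ to a grid of spacing $1/N$ costs $O(T/N)$ in bias and $O(\sqrt{NT})$ in random fluctuation, which gives $T^{2/3}$. We instead let the labeling strategy choose the direction of rounding, and we cancel old bias whenever possible. Up to a constant per prediction value, only the roundings whose signs survive are left to pay for. When a run grows long, we round at a greater depth. This happens in few cells, so only $O(N)$ prediction values are used, while the bias falls to $O(N+TN^{-17/16})$.

\section{A closed-form labeling strategy for sign preservation}
\label{sec:labeling}

The goal of this section is the following bound.

\begin{theorem}\label{thm:game}
For each $k\ge0$ there is a labeling strategy at depth $k$ with the following property. For every sequence of $m$ requests and every real $K>0$, at most
\[
  3\cdot 2^{k/48}K^{1/12}m^{11/12}
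\]
requests $i$ have both $r_k(i)\le K$ and a surviving sign.
\end{theorem}

\subsection{Description of the strategy}

Among the last $r_j(i)$ requests up to and including $x_i$, let $h_j(i)$ be the number that lie in $I_{j+1}(i)$. Dropping the argument $i$, we have
\[
  i=r_0\ge h_0\ge r_1\ge h_1\ge\dots\ge r_k\ge1 .
\]
We share the ratios of consecutive terms between the two signs. Define
\begin{equation}\label{eq:weights}
  W_k^\pm(i):=\prod_{j=0}^{k-1}f_j^\pm(i),\qquad
  (f_j^+,f_j^-):=
  \begin{cases}
    (r_j/h_j,\ h_j/r_{j+1})&\text{if $I_{j+1}$ is the left half of $I_j$},\\
    (h_j/r_{j+1},\ r_j/h_j)&\text{if it is the right half}.
  \end{cases}
\end{equation}
These weights depend only on $x_1,\dots,x_i$, and their product telescopes:
\begin{equation}\label{eq:product}
  W_k^+(i)\,W_k^-(i)=i/r_k(i).
\end{equation}
The strategy gives request $i$ a plus if $W_k^+(i)\ge W_k^-(i)$, and a minus otherwise.

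\subsection{The labeling lemma}

Set $c:=2^{1/48}$.

\begin{lemma}\label{lem:labeling}
For every depth $k$, sequence of $m$ requests, sign $\sigma$, and reals $w_1\ge\dots\ge w_m\ge0$,
\[
  \sum_{i\in S_k^\sigma}w_i\,W_k^\sigma(i)^{1/6}\le c^k\sum_{i=1}^m w_i .
\]
\end{lemma}

Its proof needs one inequality.

\begin{lemma}\label{lem:sum}
For all integers $\ell,z\ge0$, we have $\displaystyle\sum_{j=1}^{\ell}(1+z/j)^{1/6}\le c\,(\ell+z/2)$.
\end{lemma}

\begin{proof}
The sum equals the integral over $y>0$ of the number of terms that exceed $y$. This number is at most $\ell$. For $y>1$ it is also at most $z/(y^6-1)$, because the $j$th term exceeds $y$ only if $j<z/(y^6-1)$. So the sum is at most $c\ell+z\int_c^\infty dy/(y^6-1)$. Expanding in a geometric series and using $6n-1\ge5n$ gives
\[
  \int_c^\infty\frac{dy}{y^6-1}
  =\sum_{n\ge1}\frac{c^{1-6n}}{6n-1}
  \le\frac c5\ln\frac1{1-c^{-6}}
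  \le\frac c5\ln\frac{109}{9}
  \le\frac c2 .
\]
The last two steps use $c^6=2^{1/8}>1.09$, which holds as $1.09^4<1.412<\sqrt2$, and $(109/9)^2<147<e^5$.
\end{proof}

\subsection{Completing the labeling induction}

\begin{proof}[Proof of Lemma~\ref{lem:labeling}]
Exchanging left and right exchanges the signs, so we take $\sigma=+$. We induct on $k$. The case $k=0$ holds because $W_0^+=1$. Let $k\ge1$.

We first treat $w_1=\dots=w_m=1$. Cut the sequence into \emph{blocks}, the maximal stretches of consecutive requests in the same half of $[0,1]$. By \eqref{eq:weights},
\begin{equation}\label{eq:top}
  f_0^+(i)=
  \begin{cases}
    1+\dfrac{\text{number of right requests before $i$}}{\text{number of left requests up to and including $i$}}
      &\text{in a left block},\\[3ex]
    1+\dfrac{\text{number of right requests before the block}}{\text{position of $i$ in the block}}
      &\text{in a right block}.
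  \end{cases}
\end{equation}
Thus $f_0^+$ is nonincreasing along each block.

Regard one block $J$ as a request sequence in its own right, with its half rescaled to the unit interval. Runs at depths $j\ge1$ do not extend outside $J$. Hence, for $i\in J$, the product $f_1^+(i)\cdots f_{k-1}^+(i)$ is the plus weight of that request at depth $k-1$ in the new sequence. Moreover, every index in $S_k^+\cap J$ belongs to the set $S_{k-1}^+$ of the new sequence. The induction hypothesis, with the nonincreasing coefficients $f_0^+(i)^{1/6}$, gives
\begin{equation}\label{eq:block}
  \sum_{i\in S_k^+\cap J}W_k^+(i)^{1/6}\le c^{k-1}\sum_{i\in J}f_0^+(i)^{1/6}.
\end{equation}

A right block that is followed by a left block contains no index of $S_k^+$. Let $z$ be the total length of such right blocks, and let $\ell$ be the number of left requests. The other $s:=m-z-\ell\ge0$ requests, if any, form a final right block. By \eqref{eq:top}, the $j$th left request has $f_0^+\le1+z/j$, and the $j$th request of the final right block has $f_0^+=1+z/j$. Sum \eqref{eq:block} over the left blocks and the final right block, and apply Lemma~\ref{lem:sum} twice:
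\[
  \sum_{i\in S_k^+}W_k^+(i)^{1/6}
  \le c^{k-1}\Bigl(\sum_{j=1}^{\ell}(1+z/j)^{1/6}+\sum_{j=1}^{s}(1+z/j)^{1/6}\Bigr)
  \le c^k(\ell+s+z)=c^km .
\]

For general $w$, apply this bound to each prefix $x_1,\dots,x_u$. Passing to the prefix leaves the weights of its requests unchanged and keeps every $i\in S_k^+$ with $i\le u$ in $S_k^+$. Therefore
\[
  \sum_{i\in S_k^+,\ i\le u}W_k^+(i)^{1/6}\le c^ku\qquad(1\le u\le m).
\]
Multiplying by $w_u-w_{u+1}\ge0$, where $w_{m+1}:=0$, and summing over $u$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Suppose request $i$ has $r_k(i)\le K$ and receives the sign $\sigma$. This sign has the larger weight, so $W_k^\sigma(i)^2\ge i/K$ by \eqref{eq:product}. Equivalently, $(K/i)^{1/12}W_k^\sigma(i)^{1/6}\ge1$. By Lemma~\ref{lem:labeling} with $w_i=(K/i)^{1/12}$, the number of such requests in $S_k^\sigma$ is at most
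\[
  c^k\sum_{i=1}^m(K/i)^{1/12}\le\tfrac{12}{11}\,c^kK^{1/12}m^{11/12}.
\]
Adding the bounds for the two signs proves the theorem.
\end{proof}

\section{From surviving signs to calibration}
\label{sec:reduction}

We now turn Theorem~\ref{thm:game} into a forecaster.

\begin{theorem}\label{thm:reduction}
For each $T\ge1$ and each power of two $N=2^{k_0}\ge1$, some randomized forecaster guarantees, against every adversary,
\[
  \mathbb E[\calerr(T)]\le 8N+9\,TN^{-17/16}+\sqrt{2NT}.
\]
\end{theorem}

\subsection{Description of the strategy}

Let $\mathcal P$ be the set of multiples of $N^{-2}$ in $[0,1]$. The game on this grid is finite. By the minimax theorem, it suffices to fix a randomized adversary and give a deterministic forecaster that meets the bound against it. This forecaster may use $e_t$, which is now a known function of $H_t$.

The forecaster is Algorithm~\ref{alg:forecast}. It keeps one request sequence, and for each $p\in\mathcal P$ a counter $B(p)$, the \emph{bias} at $p$. It uses the thresholds
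\[
  K_k:=2^kT/N^2\qquad(k_0\le k\le2k_0).
\]
Each round is a \emph{removal} or a \emph{placement}. A placement has a depth $k$, and its sign is the one that the strategy of Section~\ref{sec:labeling} gives to its request at that depth. A suitable depth always exists, since $K_{2k_0}=T$.

\begin{algorithm}[ht]
\caption{Forecasting with known conditional means}
\label{alg:forecast}
\begin{algorithmic}[1]
\State Set $i\gets0$, and $B(p)\gets0$ for all $p\in\mathcal P$.
\For{$t=1,\dots,T$}
  \If{some $p\in\mathcal P$ has $B(p)>0$ and $e_t\le p$, or $B(p)<0$ and $e_t\ge p$}
    \State Let $p_t$ be the least such $p$. \Comment{removal}
  \Else
    \State Set $i\gets i+1$ and $x_i\gets e_t$. \Comment{placement}
    \State Let $k$ be the least depth in $\{k_0,\dots,2k_0\}$ with $r_k(i)\le K_k$.
    \State Let $p_t$ be the left endpoint of $I_k(i)$ if $W_k^+(i)\ge W_k^-(i)$, and its right endpoint otherwise.
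  \EndIf
  \State Predict $p_t$, and set $B(p_t)\gets B(p_t)+e_t-p_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Lemmas for the proof of Theorem \ref{thm:reduction}}

Both lemmas hold on every run of the algorithm.

\begin{lemma}\label{lem:values}
At most $8N$ distinct values are predicted.
\end{lemma}

\begin{proof}
A removal repeats an earlier prediction, because it requires $B(p)\ne0$. Placements of depth $k_0$ use at most $N+1$ values. A placement of depth $k+1>k_0$ predicts the midpoint or an endpoint of $I_k(i)$. This cell has received more than $K_k$ requests, since $r_k(i)>K_k$, and at most $T/K_k=N^22^{-k}$ cells of depth $k$ can do so. The total is at most $N+1+3\sum_{k\ge k_0}N^22^{-k}=7N+1\le8N$.
\end{proof}

\begin{lemma}\label{lem:bias}
After round $T$, we have $\sum_{p\in\mathcal P}|B(p)|\le8N+9\,TN^{-17/16}$.
\end{lemma}

\begin{proof}
Suppose that $B(p)$ ends positive, and let $t_0$ be the last round that starts with $B(p)\le0$. Then $B(p)\le1$ after round $t_0$, and every later round starts with $B(p)>0$. So no later removal increases $B(p)$. Also, every later placement has $e_t>p$, since otherwise a removal would have been available.

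Consider a placement after round $t_0$ that predicts $p$, and let $k$ be its depth. As $e_t>p$, the point $p$ is the left endpoint of its cell, so its sign is plus. All subsequent requests exceed $p$, so this plus survives at depth $k$ in the final request sequence. The placement adds at most $2^{-k}$ to $B(p)$.

The same argument, with left and right exchanged, applies if $B(p)$ ends negative. In both cases $|B(p)|$ is at most $1$ plus the total width of the cells of the placements that predict $p$ and whose signs survive, counted once per placement. Let $A_k$ be the number of placements of depth $k$ whose signs survive. Summing over the at most $8N$ predicted values gives
\[
  \sum_{p\in\mathcal P}|B(p)|\le8N+\sum_{k=k_0}^{2k_0}2^{-k}A_k .
\]
There are at most $T$ requests, and each placement of depth $k$ has $r_k(i)\le K_k$. Theorem~\ref{thm:game}, applied at depth $k$ to the whole request sequence, yields
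\[
  A_k\le3\cdot2^{k/48}K_k^{1/12}T^{11/12}=3\,TN^{-1/6}\,2^{5k/48}.
\]
Since $2^{-43/48}<2/3$, we conclude that
\[
  \sum_{k=k_0}^{2k_0}2^{-k}A_k
  \le3\,TN^{-1/6}\sum_{k\ge k_0}2^{-43k/48}
  \le9\,TN^{-1/6-43/48}=9\,TN^{-17/16}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}

\begin{proof}
Let $M_p:=\sum_{t=1}^T\mathbf 1\{p_t=p\}(y_t-e_t)$. The signed error at $p$ is $B(p)+M_p$, so
\[
  \calerr(T)\le\sum_{p\in\mathcal P}|B(p)|+\sum_{p\in\mathcal P}|M_p| .
\]
Lemma~\ref{lem:bias} bounds the first sum. Since $p_t$ is a function of $H_t$, the terms of $M_p$ are martingale differences, and hence
\[
  \mathbb E\sum_{p\in\mathcal P}M_p^2=\sum_{t=1}^T\mathbb E[(y_t-e_t)^2]\le T/4 .
\]
By Lemma~\ref{lem:values}, at most $8N$ of the $M_p$ are nonzero on any run. The Cauchy--Schwarz and Jensen inequalities give
\[
  \mathbb E\sum_{p\in\mathcal P}|M_p|\le\mathbb E\Bigl(8N\sum_{p\in\mathcal P}M_p^2\Bigr)^{1/2}\le\sqrt{2NT}.
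\]
Thus each randomized adversary has a response on the grid $\mathcal P$ that meets the stated bound. The minimax theorem provides a single randomized forecaster that meets it against all adversaries.
\end{proof}

\section{Explicit parameters and the main theorem}
\label{sec:parameters}

It remains to choose $N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the power of two with $T^{8/25}\le N<2T^{8/25}$. Theorem~\ref{thm:reduction} gives
\[
  \mathbb E[\calerr(T)]\le16\,T^{8/25}+9\,T^{1-17/50}+2\,T^{1/2+4/25}\le27\,T^{33/50}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:game} also bounds the sign-preservation-with-reuse game of \cite{dagan}. In that game only empty cells may be requested, so consecutive requests lie in different cells and $r_k(i)=1$. Take $k=\lceil\log_2n\rceil$ and $K=1$, and erase every sign that may be erased. Then $O(n^{1/48}m^{11/12})$ signs remain after $m$ rounds on $n$ cells. The two exponents sum to $15/16=0.9375$, against about $0.9657$ in \cite{dai}.
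\end{remark}

\end{document}
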